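\documentclass[journal,draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EP}{\mathsf{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Secrecy Capacity Region of the Degraded Gaussian Two-User Dirty-Paper Wiretap Channel with Degraded Message Sets and No or One-Sided Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the two-user Gaussian multiple-access channel with degraded message sets, a degraded wiretapper, and Gaussian interference of positive variance known noncausally to both transmitters. Dai, Li, Liang, Ma and Shamai showed that noiseless feedback makes secrecy free in this channel. Without feedback they obtained only an outer bound. In this paper, first, we determine the weak secrecy capacity region, and the whole trade-off between the two rates and the leakage rate, when there is no feedback or when noisy feedback reaches only the transmitter that holds both messages. The converse rests on a new entropy comparison, proved by optimal transport, which lets us treat the codeword of the private message as if it were Gaussian noise. Next, when both transmitters receive the same noisy feedback, we determine the sum secrecy capacity, though not the whole region. Finally, we give a necessary and sufficient condition for secrecy to be free in these models. The condition is the same for every positive variance of the feedback noise as it is without feedback.
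\end{abstract}

\section{Introduction}\label{s1}
\setcounter{equation}{0}

In a multiple-access channel with degraded message sets (DMS), both transmitters know a common message and one of them, the informed transmitter, also has a private message \cite{sw}. In the Gaussian case, interference known noncausally to both transmitters leaves the capacity region unchanged \cite{kss}, as in Costa's single-user dirty-paper channel \cite{costa83}.

A secrecy constraint \cite{wyner} changes the role of the interference, because it also disturbs the wiretapper. For one transmitter, \cite{mvl,cv} derived achievable secrecy rates from Costa's construction, \cite{elh} showed that such rates come within half a bit of the secrecy capacity of the degraded Gaussian channel, and \cite{gcp} gave a superposition code for general state-dependent channels. For two transmitters, bounds appear in \cite{sonee}.

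Feedback is another source of secrecy \cite{ac}. With noiseless feedback, the Schalkwijk--Kailath scheme \cite{sk} attains the Gaussian capacity and is secure without modification \cite{gbp}. Dai \emph{et al.} \cite{dai} call such schemes self-secure capacity-achieving (SSCA). They construct SSCA schemes for the Gaussian multiple-access wiretap channel with DMS, including its version with noncausal state information at the transmitters (GMAC-WT-NCSIT-DMS). For imperfect feedback, \cite{li} gave an achievable rate under quantization, \cite{bps} gave a general lower bound based on key generation, and \cite{zdg} designed learned codes.

To measure what feedback contributes, one needs the secrecy capacity region when feedback is absent or noisy. For the GMAC-WT-NCSIT-DMS without feedback, \cite[Corollary 5]{dai} provides an outer bound. We find the exact region. Throughout, the wiretapper is degraded and secrecy is weak secrecy, as in \cite{dai}, and the interference variance $Q$ is positive. The contributions are the following.

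\textbf{1}) We determine the rate--leakage region when there is no feedback or when only the informed transmitter has noisy feedback (Theorem \ref{T1}). Two layers of dirty-paper coding, together with a quantized description of the fed-back noise, are optimal. In general the layers must be tuned to fictitious noise levels. This improves secrecy but lowers the private rate below its cut-set value.

\textbf{2}) The main difficulty is to prove that this loss of private rate is unavoidable. Costa's concavity of entropy power \cite{costa85} is enough for the sum rate. For the private rate one would like to apply it to the common layer alone. However, the ``noise'' seen by that layer contains the private codeword, which is neither Gaussian nor independent of the interference. Lemma \ref{L4} shows that the required consequence of concavity survives for \emph{any} uncorrelated noise of the same power.

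Transport inequalities were used for Gaussian converses in \cite{pw,rc}. The closest idea is that of Bai, Wu and \"Ozg\"ur \cite{bwo}, who bound the capacity of a relay channel through a partially correlated Gaussian coupling. Here the receiver's noise is coupled to the posterior of the interference, and the resulting bound is tight.

\textbf{3}) When both transmitters see the same noisy feedback, we determine the sum secrecy capacity (Theorem \ref{T2}). In both models, secrecy is free exactly when it is already free without feedback (Corollary \ref{C1}). Outside that explicit range of parameters, no SSCA scheme exists, however weak the feedback noise.

Logarithms are to base $2$, and $[x]^+=\max\{x,0\}$. For random vectors in $\mathbb R^N$ we write
\[
\ip{A}{B}=\tfrac1N E[A\cdot B],\qquad \|A\|^2=\ip AA,\qquad
\EP(A|O)=\tfrac1{2\pi e}2^{\frac2N h(A|O)} .
\]
Orthogonality refers to this inner product. We often use the maximum-entropy bound $\EP(A|O)\le\|A-f(O)\|^2$, valid for every function $f$. The letter $\Theta$ denotes a standard Gaussian vector independent of the other variables in the expression where it appears.

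Section \ref{s2} gives the models and tools. Sections \ref{s3} and \ref{s4} treat one-sided and two-sided feedback, respectively. Section \ref{s5} lists open problems.

\section{Model Formulation and Preliminary}\label{s2}
\setcounter{equation}{0}

\subsection{Model formulation}

At time $i\in\{1,\dots,N\}$ the receiver's output, the wiretapper's output and the feedback are
\begin{equation}
Y_i=X_{1,i}+X_{2,i}+S_i+\eta_{1,i},\qquad Z_i=Y_i+\eta_{2,i},\qquad F_i=Y_i+\eta_{3,i}.
\end{equation}
The sequences $S,\eta_1,\eta_2,\eta_3$ are independent and i.i.d.\ zero-mean Gaussian, with positive variances $Q,\sigma_1^2,\sigma_2^2,\sigma_3^2$. The value $\sigma_3^2=\infty$ stands for no feedback. The power constraints are $\|X_j^N\|^2\le P_j$, with $P_1\ge0$ and $P_2>0$. The uniform messages $W_1,W_2$ and the transmitters' private randomness $\Omega_1,\Omega_2$ are independent of each other and of the four sequences. We write $W=(W_1,W_2)$.

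\subsubsection{Model I: no feedback or one-sided feedback}
$X_1^N$ is a function of $(W_1,S^N,\Omega_1)$, and $X_{2,i}$ is a function of $(W,S^N,\Omega_2,F^{i-1})$.

\subsubsection{Model II: two-sided feedback}
$X_{1,i}$ may also depend on $F^{i-1}$.

A nonnegative triple $(R_1,R_2,L)$ is \emph{achievable} if, for every $\epsilon>0$ and all large $N$, some code has message rates at least $R_j-\epsilon$, average error probability at most $\epsilon$ when decoding from $Y^N$, and
\begin{equation}
\tfrac1N I(W;Z^N)\le L+\epsilon .
\end{equation}
The achievable triples form the \emph{rate--leakage region}. Its section at $L=0$ is the \emph{secrecy capacity region}.

\subsection{Preliminary: splitting the channel noise}

Put
\begin{equation}
\sigma_z^2=\sigma_1^2+\sigma_2^2,\qquad s=\frac{\sigma_1^4}{\sigma_1^2+\sigma_3^2}\in[0,\sigma_1^2),\qquad
\xi_i=\frac{s}{\sigma_1^2}(\eta_{1,i}+\eta_{3,i}),
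\end{equation}
with $s=0$ and $\xi_i=0$ when there is no feedback. Then $\xi_i$ has variance $s$ and is independent of $\eta_{1,i}-\xi_i$. By induction, the inputs at time $i$ are functions of $(W,S^N,\Omega_1,\Omega_2,\xi^{i-1})$. Dropping the superscript $N$, define
\begin{equation}\label{Yt}
T=X_1+X_2+S+\xi,\qquad Y(t)=T+\sqrt{t-s}\,\Theta\quad(t>s).
\end{equation}
The pairs $(W,Y(\sigma_1^2))$ and $(W,Y(\sigma_z^2))$ have the laws of $(W,Y)$ and $(W,Z)$, respectively.

\subsection{Preliminary: three known tools}

\begin{lemma}[Shannon's entropy power inequality; Costa \cite{costa85}]\label{L1}
Let $\|T\|<\infty$ and let $W$ take finitely many values. For $t,\delta>0$ we have $\EP(T+\sqrt{t+\delta}\,\Theta)\ge\EP(T+\sqrt t\,\Theta)+\delta$. Moreover, $t\mapsto\EP(T+\sqrt t\,\Theta|W)$ is concave on $t>0$.
\end{lemma}

Costa's theorem is the case of constant $W$. The conditional form follows because a weighted geometric mean of positive concave functions is concave.

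\begin{lemma}[Talagrand \cite{tal}; see also \cite{rc}]\label{L2}
Let $\|X\|<\infty$ and $\EP(X|O)>0$. On an extension of the probability space there is a standard Gaussian vector $\Gamma$, independent of $O$, with $\ip{\Gamma}{X}\ge\sqrt{\EP(X|O)}$.
\end{lemma}
\begin{IEEEproof}
Talagrand's inequality states that the optimal coupling of $X$ with a standard Gaussian vector satisfies $E|X-\Gamma|^2\le2D(P_X\|P_\Gamma)$, in nats. If $\EP(X)=1$, the right side is $E|X|^2-N$, so $\ip\Gamma X\ge1$. Scaling gives the claim for constant $O$. In general, apply this to each conditional law, choose the optimal couplings measurably \cite[Corollary 5.22]{villani}, and use Jensen's inequality.
\end{IEEEproof}

Below, $\iota$ denotes the information density of $n$ i.i.d.\ copies of the variables named.

\begin{lemma}[Soft covering; see \cite{cuff}]\label{L3}
Let $(A,A',B,C)$ be jointly Gaussian with $I(A,A';B|C)<\infty$. Given i.i.d.\ $C^n$, draw $M$ words $A^n(i)$ independently from $P^n_{A|C}$. For each $i$, draw $M'$ words $A'^n(i,j)$ independently from $P^n_{A'|A,C}$. Draw $B^n$ from $P^n_{B|C}$, conditionally independently of the words. Suppose that, for a fixed $\epsilon>0$,
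\[
\tfrac1n\log M\ge I(A;B|C)+\epsilon,\qquad \tfrac1n\log MM'\ge I(A,A';B|C)+\epsilon .
\]
Then the average of $2^{\iota(A^n(i),A'^n(i,j);B^n|C^n)}$ over $(i,j)$ tends to $1$ in $L^1$.
\end{lemma}
\begin{IEEEproof}
Given $(B^n,C^n)$, each term has mean $1$. Delete a term if $\iota(A^n;B^n|C^n)$ or $\iota(A^n,A'^n;B^n|C^n)$ exceeds $n$ times the corresponding mutual information by more than $n\epsilon/2$. By a change of measure and the law of large numbers, the deleted part has mean $o(1)$. Given $(B^n,C^n)$, the variance of the remaining average is at most
\[
2^{n(I(A;B|C)+\epsilon/2)}/M+2^{n(I(A,A';B|C)+\epsilon/2)}/(MM'),
\]
which tends to $0$.
\end{IEEEproof}

\section{The Rate--Leakage Region with No or One-Sided Feedback}\label{s3}
\setcounter{equation}{0}

We first state the region, then describe a scheme that attains it, and finally prove the converse.

\subsection{Capacity result}

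For $\rho_1,\rho_2\in[-1,1]$ and $\rho\in[0,1]$ let
\begin{align}
c_0&=\sqrt Q+\rho_1\sqrt{P_1}+\rho_2\sqrt{P_2},\nonumber\\
c_1&=\sqrt{(1-\rho_1^2)P_1}+\rho\sqrt{(1-\rho_2^2)P_2},\qquad
c_2=\sqrt{(1-\rho^2)(1-\rho_2^2)P_2}.
\end{align}
These are the received amplitudes of the interference, the common layer and the private layer. For $a_1,a_2\in\mathbb R$ and $b\ge0$ define three affine functions
\begin{align}
\Lambda_0(t)&=c_0^2+c_1^2+c_2^2+t,\nonumber\\
\Lambda_1(t)&=(c_0-a_1c_1)^2+(1+a_1^2)(c_2^2+t),\label{Lam}\\
\Lambda_2(t)&=(c_0-a_1c_1-a_2c_2)^2+(1+a_1^2+a_2^2)\,t+b\,(t-s),\nonumber
\end{align}
and put $J_k(t)=\frac12\log\big(\Lambda_0(t)/\Lambda_k(t)\big)$ for $t\ge\sigma_1^2$.

\begin{theorem}\label{T1}
Let $Q>0$ and $0<\sigma_3^2\le\infty$. A nonnegative triple $(R_1,R_2,L)$ is achievable in Model I if and only if, for some $(\rho_1,\rho_2,\rho,a_1,a_2,b)$ as above,
\begin{align}
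R_2&\le J_2(\sigma_1^2)-J_1(\sigma_1^2),\label{r2}\\
R_1+R_2&\le J_2(\sigma_1^2)-\big[\max\{J_1(\sigma_z^2),J_2(\sigma_z^2)\}-L\big]^+ .\label{r12}
\end{align}
In particular, $s=L=0$ gives the secrecy capacity region of the GMAC-WT-NCSIT-DMS without feedback.
\end{theorem}

\subsection{A scheme that attains the region}\label{scheme}

The scheme combines known ingredients: layered dirty-paper coding \cite{costa83,kss}, likelihood encoding as in \cite{gcp}, and secrecy drawn from a description of the previous block's feedback \cite{ac,bps}.

Fix a triple satisfying \eqref{r2}--\eqref{r12}, and fix $\epsilon>0$. In this subsection, variables without a superscript are single letters. Let $\tilde S=S/\sqrt Q$, let $g_1,g_2$ be fresh independent standard Gaussian variables, and put
\begin{equation}\label{inputs}
X_1=x_1\tilde S+y_1g_1,\qquad X_2=x_2\tilde S+y_2g_1+c_2g_2,\qquad U_j=g_j+a_j\tilde S .
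\end{equation}
Here $x_j=\rho_j\sqrt{P_j}$, and $y_1,y_2$ are the two summands of $c_1$. Thus $c_0=\sqrt Q+x_1+x_2$ and $c_1=y_1+y_2$.

Shrink the input coefficients slightly and then perturb $x_2$ and $b$. We may thereby assume that $E[X_2^2]<P_2$, that $E[X_1^2]<P_1$ or $X_1=0$, that $b>0$ and $c_0\ne a_1c_1+a_2c_2$, and that \eqref{r2}--\eqref{r12} are violated by at most $\epsilon$.

Write $U=(U_1,U_2)$ and $\kappa=1+a_1^2+a_2^2$. Then
\[
\Var(T|U)=(c_0-a_1c_1-a_2c_2)^2/\kappa+s>0 .
\]
Let $V$ be $T$ plus independent Gaussian noise, chosen so that $\Var(T|U,V)=\frac{\kappa}{\kappa+b}\Var(T|U)$. Define
\[
r_1=I(U_1;S),\qquad r_2=I(U_2;S|U_1),\qquad r_3=I(V;T|U).
\]
We have $2^{2r_1}=1+a_1^2$ and $2^{2(r_1+r_2+r_3)}=\kappa+b$. Also $\Var(Y(t)|U_1)=\Lambda_1(t)/(1+a_1^2)$ and $\Var(Y(t)|U,V)=\Lambda_2(t)/(\kappa+b)$. Therefore
\begin{equation}\label{mi}
I(U_1;Y(t))=r_1+J_1(t),\qquad I(U,V;Y(t))=r_1+r_2+r_3+J_2(t).
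\end{equation}
Let $R_d=[\max\{J_1(\sigma_z^2),J_2(\sigma_z^2)\}-L]^+$.

\emph{Codebooks:}
There are $B$ blocks of length $n$, with independent codebooks. In each block the indices $w_1,w_2,d,d'$ have rates $R_1,R_2,R_d,L$. The index $k_j$ has rate $r_j+\epsilon$ for $j=1,2,3$, and the index $l$ ranges over the pairs $(k_2,k_3)$. Draw
\begin{itemize}
\item a word $U_1^n(i_1)$ from $P^n_{U_1}$ for each $i_1=(w_1,d,d',k_1)$;
\item a word $U_2^n(i_1,i_2)$ from $P^n_{U_2|U_1}$, and an independent uniform label of $7n\epsilon$ bits, for each $i_1$ and each $i_2=(w_2,l,k_2)$;
\item a word $V^n(i_1,i_2,k_3)$ from $P^n_{V|U}$ for each $(i_1,i_2,k_3)$.
\end{itemize}
Let $\mathcal C$ denote all codebooks. Let $\Pi$ consist of the $B$ indices $d'$ and the index $l$ of the first block. It is uniform and known to all terminals, and it will be fixed together with $\mathcal C$.

\emph{Encoding:}
Both transmitters are silent during one initial channel use, whose feedback is ignored. Its state symbol is a continuous variable known to both. They use it to make all their shared random choices.

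In each block, $d$ is a shared uniform index and $l$ is the pair $(k_2,k_3)$ of the preceding block. Both transmitters select the same $k_1$, with probability proportional to $2^{\iota(U_1^n;S^n)}$. Transmitter 2 selects $k_2$ with probability proportional to $2^{\iota(U_2^n;S^n|U_1^n)}$. They send \eqref{inputs} with $g_j=U_j-a_j\tilde S$. A block whose energy would exceed $nP_j$ is replaced by zeros.

After the block, Transmitter 2 computes $T^n$ from the inputs, the state and the feedback. It selects $k_3$ with probability proportional to $2^{\iota(V^n;T^n|U^n)}$.

After the last block, Transmitter 2 sends the labels of the $B$ selected words by an ordinary code, treating $S$ as noise. The total length is $N=nB(1+O(\epsilon))+1$.

\emph{An ideal law:}
Omit the energy rule, and in each of the three selections replace the normalizing sum by its mean, which is the number of candidates. After averaging over $\mathcal C$, this gives a probability law under which the selected words and $(S^n,T^n,Y^n,Z^n)$ are i.i.d.\ with the single-letter distribution. All other words keep the conditional distributions from which they were drawn.

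Make the three replacements in order. Each changes the law, in expected $L^1$ distance, by the mean absolute deviation of the average weight from $1$. This is $o(1)$ by Lemma \ref{L3} with $A'$ constant and $M'=1$. Under the ideal law the energy rule would apply with probability $o(1)$. Since $B$ is fixed, it suffices to analyze the ideal law.

\emph{Decoding:}
Suppose that the receiver has found $(i_1,i_2)$ in the preceding block. It lists the pairs $(k_2,k_3)$, with the decoded $k_2$, for which
\[
\iota(V^n;Y^n|U^n)\ge n(I(V;Y|U)-\epsilon)
\]
in that block. For the first block, the list consists of the known $l$. In the current block it seeks the unique $(i_1,i_2)$ that has the known $d'$, the announced label and $l$ in the list, and satisfies
\[
\iota(U^n;Y^n)\ge n(I(U;Y)-\epsilon),\qquad
\iota(U_2^n;Y^n|U_1^n)\ge n(I(U_2;Y|U_1)-\epsilon).
\]

\emph{Error analysis:}
The true indices pass all tests with probability tending to $1$. An independently drawn word passes a threshold $nx$ with probability at most $2^{-nx}$. Since $r_3\ge I(V;Y|U)$, the mean list size is at most $2\cdot2^{n(r_3-I(V;Y|U)+2\epsilon)}$.

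By the union bound and \eqref{mi}, some candidate with a wrong $i_1$ is accepted with probability at most
\[
2\cdot2^{n(R_1+R_2+R_d-J_2(\sigma_1^2)+5\epsilon-7\epsilon)} .
\]
For the right $i_1$ and a wrong $i_2$, the bound is $2\cdot2^{n(R_2-J_2(\sigma_1^2)+J_1(\sigma_1^2)+4\epsilon-7\epsilon)}$. Both tend to $0$.

\emph{Leakage analysis:}
Fix the messages and the codebook of one block, and let $(d,d',l)$ be uniform. The chain $V-(U,T)-(S,Z)$ and Bayes' rule show that the ideal density of $(k_2,k_3,Z^n)$ is
\[
2^{-n(r_2+r_3+2\epsilon)}\ \operatorname*{avg}_{d,d',k_1,l}\ p(z^n|U_1^n,U_2^n,V^n).
\]
For fixed $(k_2,k_3)$ this is a two-level average. By \eqref{mi}, its outer rate satisfies $R_d+L+r_1+\epsilon\ge I(U_1;Z)+\epsilon$, and its total rate is at least $I(U,V;Z)+3\epsilon$. By Lemma \ref{L3}, the law of $(k_2,k_3,Z^n)$ is within expected distance $o(1)$ of the uniform law times $P_Z^n$.

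Thus the next index $l$ is nearly uniform and independent of the wiretapper's past. By induction over the blocks, the law of $Z^{nB}$ given $(W,\mathcal C)$ is within expected distance $o(1)$ of $P_Z^{nB}$. Fano's continuity bound for entropy gives $I(W;Z^{nB}|\mathcal C)=o(n)$. Adding $\Pi$, the labels and the initial channel use, the chain rule yields
\[
I(W;Z^N|\mathcal C,\Pi)\le o(n)+nBL+n(r_2+r_3+2\epsilon)+7nB\epsilon+\tfrac12\log(1+Q/\sigma_z^2).
\]
By Markov's inequality, some value of $(\mathcal C,\Pi)$ has vanishing error probability and leakage at most $1+\epsilon$ times this bound. Letting $n\to\infty$, then $B\to\infty$, then $\epsilon\to0$ proves achievability.

\subsection{An entropy comparison}

For $p>0$, $q\ge0$ and $\tau\ge0$ let
\begin{equation}\label{K}
K_\tau(x)=x+\frac{q(\tau^2+px)}{(p+\tau)^2},\qquad\text{so that}\qquad
\frac{\partial K_\tau(x)}{\partial\tau}=\frac{2pq(\tau-x)}{(p+\tau)^3}.
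\end{equation}
The line $K_\tau$ is the tangent at $\tau$ to the curve $x+qx/(p+x)$. It corresponds to a dirty-paper code of power $p$ tuned to noise level $\tau$. The next lemma is the key to the converse.

\begin{lemma}\label{L4}
Let $\tilde S$ be a standard Gaussian vector independent of $(W_1,\Omega)$, let $G$ be a function of $(\tilde S,W_1,\Omega)$, and let $D$ be any random vector. Suppose that $\tilde S,G,D$ are pairwise orthogonal, with $\|G\|^2\le p$ and $\|D\|^2\le w$, where $p,w>0$. For $c_0\in\mathbb R$ put
\[
q=c_0^2,\qquad A=c_0\tilde S+G+D,\qquad \beta=2^{\frac2NI(\tilde S,\Omega;A|W_1)} .
\]
Then, for every $\delta\ge0$:
\begin{enumerate}
\item[(a)] $w\beta\ge K_w(w)$;
\item[(b)] $\EP(A+\sqrt\delta\,\Theta|W_1)\le\beta(w+\delta)$;
\item[(c)] if $0<\tau<w$ and $w\beta\le K_\tau(w)$, then $\EP(A+\sqrt\delta\,\Theta|W_1)\le K_\tau(w+\delta)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
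See the Appendix.
\end{IEEEproof}

Part (a) is the usual state-masking bound (cf.\ \cite{ms}), and (b) is elementary. The new part is (c). When $D$ is independent white Gaussian noise of variance $w$, we have $w\beta=\EP(A|W_1)$, and (c) follows from (a) and Costa's concavity. The lemma assumes only second moments of $D$.

\subsection{Converse of Theorem \ref{T1}}

Take a sequence of codes achieving $(R_1,R_2,L)$. For the code of length $N$ and for $t>s$, let
\[
\nu_0(t)=\EP(Y(t)),\qquad \nu_1(t)=\EP(Y(t)|W_1),\qquad \nu_2(t)=\EP(Y(t)|W).
\]
These are positive and finite, and $\nu_2\le\nu_1\le\nu_0$. We compare them with lines of the form \eqref{Lam}.

\emph{Step 1: second moments.}
Orthogonalization gives
\[
X_1=x_1\tilde S+G',\qquad X_2=x_2\tilde S+G''+G_2,
\]
where $\tilde S,G',G_2$ are pairwise orthogonal and $G''$ is a multiple of $G'$. Choose $\rho_j$ with $x_j=\rho_j\sqrt{P_j}$, and $\rho$ with $\|G''\|=\rho\sqrt{(1-\rho_2^2)P_2}$. Then $G_1=G'+G''$ is a function of $(S,W_1,\Omega_1)$, and
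\[
T=c_0\tilde S+G_1+G_2+\xi,\qquad \|G_1\|\le c_1,\qquad\|G_2\|\le c_2 .
\]
By causality, $\xi$ is orthogonal to the other three terms.

Put $q=c_0^2$ and $p_j=c_j^2+1/N$. Until the final limit, we evaluate \eqref{Lam} with $\sqrt{p_j}$ in place of $c_j$ for $j=1,2$, and we use \eqref{K} with $p=p_1$. In particular, $\nu_0\le\Lambda_0$.

For $s<u\le\sigma_1^2$, Lemma \ref{L4} applies to $A=Y(u)$ with $G=G_1$, $\Omega=\Omega_1$ and $w=p_2+u$. Denote its $\beta$ by $\beta(u)$. With $\Theta$ as in \eqref{Yt}, causality gives
\[
h(Y(u)|W,S,\Omega_1)\ge\sum_ih\big(Y_i(u)\,\big|\,W,S,\Omega_1,\Omega_2,\xi^{i-1},\Theta^{i-1}\big)=\tfrac N2\log2\pi eu .
\]
Since $W_2$ is independent of $(W_1,S,\Omega_1)$, we also have $I(S,\Omega_1;Y(u)|W_1)\le I(S,\Omega_1;Y(u)|W)$. Hence
\begin{equation}\label{beta}
\nu_2(u)\ge u\beta(u).
\end{equation}

\emph{Step 2: a curve below $\nu_2$.}
Define
\[
H_\tau(u)=\frac{u\,K_\tau(p_2+u)}{p_2+u}.
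\]
We claim that there are $\lambda_0\ge1$ and $\tau_*\in[0,p_2+\sigma_1^2]$ such that, with $\tau(u)=\min\{\tau_*,p_2+u\}$ and $H(u)=H_{\tau(u)}(u)$,
\begin{align}
\nu_1(t)&\le\lambda_0K_{\tau_*}(p_2+t)&&\text{for }t\in\{\sigma_1^2,\sigma_z^2\},\label{up}\\
\nu_2(u)&\ge\lambda_0H(u)&&\text{for }s<u\le\sigma_1^2.\label{low}
\end{align}

Suppose first that the larger of the two ratios $\nu_1(t)/K_0(p_2+t)$ is at least $1$. Call it $\lambda_0$ and take $\tau_*=0$, so that \eqref{up} holds. Lemma \ref{L4}(b) with $\delta=t-u$ gives $\beta(u)\ge\lambda_0(1+q/p_1)$. Together with \eqref{beta}, this is \eqref{low}.

Otherwise take $\lambda_0=1$, and let $\tau_*$ be the largest number in $[0,p_2+\sigma_1^2]$ for which \eqref{up} holds. If $p_2+u\le\tau_*$, then \eqref{low} follows from \eqref{beta} and Lemma \ref{L4}(a). If $\tau_*<p_2+u$, take any $\tau$ strictly between them. By maximality of $\tau_*$, the conclusion of Lemma \ref{L4}(c) fails for $\delta=\sigma_1^2-u$ or for $\delta=\sigma_z^2-u$. So its hypothesis fails, and \eqref{beta} gives $\nu_2(u)>H_\tau(u)$. Letting $\tau\downarrow\tau_*$ proves the claim.

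\emph{Step 3: a line that touches the curve.}
By \eqref{K}, $\partial_\tau H_\tau(u)=0$ at $\tau=p_2+u$. So $H$ is continuously differentiable on $[s,\sigma_1^2]$, and its tangent at $u$ is the tangent of $H_{\tau(u)}$ there. Set
\begin{equation}\label{aa}
a_1=\frac{c_0\sqrt{p_1}}{p_1+\tau(u)},\qquad \mu=c_0-a_1\sqrt{p_1},\qquad a_2=\frac{\mu\sqrt{p_2}}{p_2+u}.
\end{equation}
Then $K_{\tau(u)}(p_2+t)=\Lambda_1(t)$ and $H_{\tau(u)}(t)=(1+a_1^2)t+\mu^2t/(p_2+t)$. The tangent at $u$ is
\[
t\mapsto(1+a_1^2)t+\frac{\mu^2(u^2+p_2t)}{(p_2+u)^2},
\]
which is $\Lambda_2$ with $b=0$.

Let $\ell$ be the line that agrees with $\nu_2$ at $\sigma_1^2$ and $\sigma_z^2$. By Lemma \ref{L1}, $\ell\ge\nu_2$ on $(s,\sigma_1^2]$, so $\ell\ge\lambda_0H$ on $[s,\sigma_1^2]$. Increase $\lambda$ from $\lambda_0$ until $\lambda H$ first meets $\ell$, at some $u\in[s,\sigma_1^2]$. Use this $u$ in \eqref{aa}. There are three cases.
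\begin{itemize}
\item If $s<u<\sigma_1^2$, then $\ell=\lambda\Lambda_2$ with $b=0$.
\item If $u=s$, the slope of $\ell$ is at least $\lambda H'(s)$. Hence $\ell=\lambda\Lambda_2$ for some $b\ge0$.
\item If $u=\sigma_1^2$, the slope of $\ell$ is at most $\lambda H'(\sigma_1^2)$. Take $b=0$.
\end{itemize}
In every case $\lambda\ge1$ and
\begin{equation}\label{n2}
\nu_2(\sigma_1^2)=\lambda\Lambda_2(\sigma_1^2),\qquad \nu_2(\sigma_z^2)\le\lambda\Lambda_2(\sigma_z^2).
\end{equation}
By \eqref{K}, $K_\tau(x)$ is nonincreasing in $\tau\in[0,x]$. Since $\tau(u)\le\tau_*\le p_2+\sigma_1^2$, \eqref{up} gives
\begin{equation}\label{n1}
\nu_1(t)\le\lambda\Lambda_1(t)\qquad\text{for }t\in\{\sigma_1^2,\sigma_z^2\}.
\end{equation}

\emph{Step 4: the rates.}
Fano's inequality, \eqref{n2} and \eqref{n1} give
\begin{align*}
R_2-o(1)&\le\tfrac1NI(W_2;Y|W_1)=\tfrac12\log\frac{\nu_1(\sigma_1^2)}{\nu_2(\sigma_1^2)}\le J_2(\sigma_1^2)-J_1(\sigma_1^2),\\
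R_1+R_2-o(1)&\le\tfrac1NI(W;Y)=\tfrac12\log\frac{\nu_0(\sigma_1^2)}{\nu_2(\sigma_1^2)}\le J_2(\sigma_1^2).
\end{align*}
The entropy power inequality and $\nu_0\le\Lambda_0$ imply $\nu_0(\sigma_1^2)/\nu_0(\sigma_z^2)\le\Lambda_0(\sigma_1^2)/\Lambda_0(\sigma_z^2)$. Because $\nu_2\le\nu_1$, we have $\nu_2(\sigma_z^2)\le\lambda\Lambda_k(\sigma_z^2)$ for both $k=1$ and $k=2$. Thus, for both values of $k$,
\begin{align*}
R_1+R_2-L-o(1)&\le\tfrac1N\big(I(W;Y)-I(W;Z)\big)\\
&=\tfrac12\log\frac{\nu_0(\sigma_1^2)\,\nu_2(\sigma_z^2)}{\nu_0(\sigma_z^2)\,\nu_2(\sigma_1^2)}
\le J_2(\sigma_1^2)-J_k(\sigma_z^2).
\end{align*}

Finally, $\Lambda_2(\sigma_1^2)\le\nu_2(\sigma_1^2)\le\Lambda_0(\sigma_1^2)$ and $s<\sigma_1^2$, so $a_1,a_2,b$ are bounded uniformly in $N$. Along a subsequence all six parameters converge, and their limits satisfy \eqref{r2}--\eqref{r12}. This proves Theorem \ref{T1}.

\section{Two-Sided Noisy Feedback and the Existence of SSCA Schemes}\label{s4}
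\setcounter{equation}{0}

\subsection{The sum secrecy capacity}

Let $P=(\sqrt{P_1}+\sqrt{P_2})^2$. For $p>0$ and $q\ge0$ put $g(u)=u+qu/(p+u)$ and
\begin{equation}\label{Phi}
\Phi(p,q)=\max_{s\le u\le\sigma_1^2}\frac{\sigma_2^2\,g(u)+(\sigma_1^2-u)(p+q+\sigma_z^2)}{\sigma_z^2-u}.
\end{equation}

\begin{theorem}\label{T2}
Let $Q>0$ and $0<\sigma_3^2\le\infty$. The sum secrecy capacity of Model II is
\begin{equation}\label{sum}
\sup_{|\varrho|<1}\ \frac12\log\frac{p+q+\sigma_1^2}{\Phi(p,q)},\qquad p=(1-\varrho^2)P,\quad q=(\sqrt Q+\varrho\sqrt P)^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The sum secrecy capacity equals that of Model I with powers $(0,P)$. Indeed, one transmitter of power $P$ can produce $X_1+X_2$. Conversely, both transmitters can run a single-transmitter code for $W_1$ and send the fractions $\sqrt{P_j/P}$ of its input. They take its randomness from one extra state symbol, as in Section \ref{scheme}.

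We therefore apply Theorem \ref{T1} with powers $(0,P)$, $L=0$ and $\rho_2=\varrho$. Then $c_0^2=q$ and $c_1^2+c_2^2=p$. If $p=0$, the rate is zero, so let $p>0$.

Minimizing over $a_1,a_2$ shows that $\Lambda_2(u)\ge g(u)$ for $u\ge s$. Let $\lambda=\max\{1,\Lambda_0(\sigma_z^2)/\Lambda_2(\sigma_z^2)\}$. The line $\lambda\Lambda_2$ is at least $g(u)$ at $u$ and at least $\Lambda_0(\sigma_z^2)$ at $\sigma_z^2$. Interpolation gives $\lambda\Lambda_2(\sigma_1^2)\ge\Phi(p,q)$. By \eqref{r12}, the sum rate is at most \eqref{sum}.

For the other direction take $\rho=a_1=0$, so that $\Lambda_1=\Lambda_0$. Let $\ell$ be the line with $\ell(\sigma_1^2)=\Phi(p,q)$ and $\ell(\sigma_z^2)=\Lambda_0(\sigma_z^2)$. By \eqref{Phi}, $\ell\ge g$ on $[s,\sigma_1^2]$, with equality at some $u$. Take $a_2=c_0c_2/(p+u)$. The three cases of Step 3 give a $b\ge0$ for which $\Lambda_2(\sigma_1^2)=\Phi(p,q)$ and $\Lambda_2(\sigma_z^2)\ge\Lambda_0(\sigma_z^2)$. The bracket in \eqref{r12} then vanishes. Also $J_2(\sigma_1^2)\ge0$, because $g\le\Lambda_0$. Hence the sum rate $J_2(\sigma_1^2)$ is achievable.
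\end{IEEEproof}

\subsection{When secrecy is free}

Without a secrecy constraint, and with or without feedback, the capacity region \cite[Corollaries 3 and 4]{dai} is the union over $\rho\in[0,1]$ of the nonnegative pairs with
\begin{equation}\label{cap}
R_2\le\tfrac12\log\Big(1+\frac{(1-\rho^2)P_2}{\sigma_1^2}\Big),\qquad
R_1+R_2\le\tfrac12\log\Big(1+\frac{P_1+P_2+2\rho\sqrt{P_1P_2}}{\sigma_1^2}\Big).
\end{equation}
With noiseless feedback to both transmitters, all of it is achievable securely \cite[Theorem 2]{dai}.

\begin{corollary}\label{C1}
Let $Q>0$ and $0<\sigma_3^2\le\infty$. In either model, the secrecy capacity region equals the region \eqref{cap} if and only if
\begin{equation}\label{free}
Q\,(\sigma_2^2-P-\sigma_1^2)\ge(P+\sigma_1^2)^2 .
\end{equation}
If \eqref{free} fails, the sum secrecy capacity is strictly below $\frac12\log(1+P/\sigma_1^2)$.
\end{corollary}

\begin{IEEEproof}
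Assume \eqref{free}. In Theorem \ref{T1} take $\rho_1=\rho_2=b=0$ and $a_j=c_0c_j/(p+\sigma_1^2)$, where $p=c_1^2+c_2^2\le P$. Then
\[
\Lambda_1-\Lambda_0=c_1^2\Delta,\qquad\Lambda_2-\Lambda_0=p\Delta,\qquad
\Delta(t)=\frac{Q(t-p-2\sigma_1^2)}{(p+\sigma_1^2)^2}-1 .
\]
Condition \eqref{free} gives $\Delta(\sigma_z^2)\ge0$, so the bracket in \eqref{r12} vanishes at $L=0$. Since $\Delta(\sigma_1^2)=-\Lambda_0(\sigma_1^2)/(p+\sigma_1^2)$, the bounds \eqref{r2}--\eqref{r12} become \eqref{cap}.

Conversely, suppose that \eqref{sum} equals $\frac12\log(1+P/\sigma_1^2)$. Because $\Phi(p,q)\ge g(\sigma_1^2)$, each term of \eqref{sum} is at most $\frac12\log(1+p/\sigma_1^2)$. By continuity, the supremum is attained at $\varrho=0$, and $\Phi(P,Q)=g(\sigma_1^2)$. The line $\ell$ of the preceding proof then meets $g$ at $\sigma_1^2$ and lies above it on $[s,\sigma_1^2]$. As $s<\sigma_1^2$, its slope is at most $g'(\sigma_1^2)$. That is,
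\[
1+\frac1{\sigma_2^2}\Big(P+\frac{QP}{P+\sigma_1^2}\Big)\le1+\frac{QP}{(P+\sigma_1^2)^2},
\]
which is \eqref{free}. Every code for Model I is a code for Model II, so both directions hold in both models.
\end{IEEEproof}

\subsection{Examples}

Take the parameters used in \cite{dai}: $P_1=10$, $P_2=3$, $Q=5$, $\sigma_1^2=10$ and $\sigma_2^2=20$. Formula \eqref{sum} gives about $0.55$ bit without feedback, where the outer bound of \cite{dai} gives $0.59$. With two-sided feedback it gives $0.63$ bit for $\sigma_3^2=10$ and $0.82$ bit for $\sigma_3^2=1$. Noiseless feedback gives $0.88$ bit.

The second example shows that Theorem \ref{T1} is strictly stronger than the cut-set bound combined with the single-transmitter bound, namely
\begin{equation}\label{naive}
R_2\le\tfrac12\log\Big(1+\frac{c_2^2}{\sigma_1^2}\Big),\qquad
R_1+R_2\le\tfrac12\log\frac{\Lambda_0(\sigma_1^2)}{\Phi(c_1^2+c_2^2,c_0^2)} .
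\end{equation}
Let $P_1=P_2=\sigma_1^2=1$, $\sigma_2^2=1.05$ and $s=L=0$, and let $Q\to\infty$. We have
\[
\frac{\Phi(2,Q)}Q\to\max_{0\le u\le1}\frac{\sigma_2^2u/(2+u)+1-u}{1+\sigma_2^2-u}<\frac12 .
\]
So for large $Q$ the pair $(0,\frac12)$ satisfies \eqref{naive} with $\rho_1=\rho_2=\rho=0$.

Now suppose that it satisfies Theorem \ref{T1}, and put $\mu=c_0-a_1c_1$. Minimizing $\Lambda_2(1)$ over $a_2$ and $b$ shows that \eqref{r2} forces $c_2=1$, $a_2=\mu/2$ and $b=0$. In particular $c_1\le1$. Then \eqref{r12} forces $J_1(1)\ge0$, which implies $a_1^2\le2|\mu a_1|+1$. Since $|\mu|+|a_1|\ge\sqrt Q-1$, we get $\mu^2/(1+a_1^2)\ge\frac14-o(1)$. But \eqref{r12} also requires
\[
2\le\frac{\Lambda_2(\sigma_z^2)}{\Lambda_2(1)}=1+\sigma_2^2\,\frac{1+a_1^2+\mu^2/4}{1+a_1^2+\mu^2/2}\le1+1.05\cdot\frac{17}{18}+o(1),
\]
which is false for large $Q$.

\section{Conclusion}\label{s5}

For a degraded wiretapper and $Q>0$, we have determined the rate--leakage region of the GMAC-WT-NCSIT-DMS with no feedback or with noisy feedback to the informed transmitter. We have also determined the sum secrecy capacity with common noisy feedback. The following questions are not settled here.
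\begin{itemize}
\item The whole region of Model II when \eqref{free} fails. There Transmitter 1 can relay information about the private message, and its input is no longer a function of $(S,W_1,\Omega_1)$.
\item Model I with $Q=0$, where the state supplies no shared randomness.
\item More than two nested messages, and wiretappers that are not degraded.
\end{itemize}

\appendix[Proof of Lemma \ref{L4}]
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\emph{Part (a).}
We have $\ip{\tilde S}{A}=c_0$ and $\|A\|^2\le q+p+w$. Linear estimation gives $\EP(\tilde S|A)\le(p+w)/(q+p+w)$. Since $I(\tilde S,\Omega;A|W_1)\ge I(\tilde S;A)$, it follows that $\beta\ge1+q/(p+w)=K_w(w)/w$.

\emph{Part (b).}
For $\tilde Y=A+\sqrt\delta\,\Theta$, use
\begin{equation}\label{split}
h(\tilde Y|W_1)=I(\tilde S,\Omega;\tilde Y|W_1)+h(\tilde Y|\tilde S,\Omega,W_1).
\end{equation}
The first term is at most $\frac N2\log\beta$ by data processing. The second is at most $\frac N2\log2\pi e(w+\delta)$, because $c_0\tilde S+G$ is a function of the conditioning variables.

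\emph{Part (c).}
If $q=0$ or $\delta=0$, the claim follows from (b), so assume that both are positive. The left side of \eqref{split} depends only on the law of $(W_1,\tilde Y)$. We may therefore correlate the added noise with $\tilde S$, provided that it stays independent of $(A,W_1)$.

Put $S'=c_0\tilde S$, and define $k,m,\zeta>0$ by
\[
k=\frac q{p+\tau},\qquad m^2=q+k^2p+\frac{k^2\tau^2}w=\frac{qK_\tau(w)}w,\qquad \zeta=\frac{\delta k\tau}{wm^2}.
\]
The hypothesis reads $\beta\le m^2/q$.

\emph{Case 1: $\zeta k>1$.}
Since $K_\tau(w)\ge K_\tau(\tau)=\tau(1+k)$, we have $\delta>q(1+k)/k^2$. Hence
\[
K_\tau(w+\delta)-(w+\delta)=\frac{k^2}q(\tau^2+pw+p\delta)\ge k\tau+p(1+k)=p+q .
\]
The claim follows from $\|A+\sqrt\delta\,\Theta\|^2\le q+p+w+\delta$.

\emph{Case 2: $\zeta k\le1$.}
Let $O=(A,W_1,\Omega)$. As $\tilde S$ is independent of $(W_1,\Omega)$, we have $I(\tilde S;O)\le\frac N2\log\beta$. So $\EP(S'|O)\ge q/\beta\ge q^2/m^2$. Lemma \ref{L2} gives a standard Gaussian vector $\Gamma$, independent of $O$, with
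\begin{equation}\label{x}
x:=\ip\Gamma{S'}\ge q/m .
\end{equation}
Let $y=-\ip\Gamma D$. Since $\ip\Gamma A=0$, we have $\ip\Gamma G=y-x$.

By orthogonality, the vector $S'-kG-(k\tau/w)D$ has norm at most $m$. Taking its inner product with $\Gamma$ gives
\[
(1+k)x-k(1-\tau/w)\,y\le m .
\]
Because $q=k(p+\tau)$, we have $(1+k)q-m^2=k^2\tau(1-\tau/w)$. With \eqref{x} and $\tau<w$, this yields
\begin{equation}\label{y}
y\ge k\tau/m .
\end{equation}

Define $\theta=k^2\tau^2/(wm^2)$ and $r=\zeta m/\sqrt\delta$. Then
\begin{equation}\label{ids}
\zeta k\tau=\delta\theta,\qquad q+k^2p=m^2(1-\theta),\qquad r^2=\frac{\delta\theta}w=\frac{\zeta k\tau}w<1 .
\end{equation}
Set
\[
\eta=\sqrt\delta\,\big(r\Gamma+\sqrt{1-r^2}\,\Theta\big),\qquad \tilde Y=A+\eta .
\]
The vector $\eta$ is white Gaussian of variance $\delta$ and is independent of $O$. So $(W_1,\tilde Y)$ has the required law. We bound the two terms of \eqref{split}.

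For the first term, $\eta$ depends on the other variables only through $\Gamma$. Therefore
\begin{equation}\label{t1}
I(\tilde S,\Omega;\tilde Y|W_1)\le I(\tilde S,\Omega;A|W_1)+I(\Gamma;\eta)\le\frac N2\log\frac{m^2}{q(1-r^2)} .
\end{equation}

For the second term, subtract from $\tilde Y$ the vector $S'+G+\zeta(S'-kG)$, which is a function of $(\tilde S,\Omega,W_1)$. This gives
\begin{align*}
\EP(\tilde Y|\tilde S,\Omega,W_1)&\le\|D+\eta-\zeta(S'-kG)\|^2\\
&\le w+\delta+\zeta^2(q+k^2p)-2\zeta m(1-\zeta k)\,y-2\zeta^2m(1+k)\,x .
\end{align*}
The coefficients of $x$ and $y$ are nonpositive. Inserting \eqref{x} and \eqref{y}, and then using \eqref{ids}, we obtain
\begin{align}
\EP(\tilde Y|\tilde S,\Omega,W_1)&\le w+\delta-2\zeta k\tau-\zeta^2(q+k^2p)\nonumber\\
&=w+\delta-2\delta\theta-\frac{\delta^2\theta(1-\theta)}w
=(1-r^2)\big(w+\delta(1-\theta)\big).\label{t2}
\end{align}

When \eqref{t1} and \eqref{t2} are substituted into \eqref{split}, the factors $1-r^2$ cancel. We conclude that
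\[
\EP(\tilde Y|W_1)\le\frac{m^2}q\big(w+\delta(1-\theta)\big)=K_\tau(w)+\delta\Big(1+\frac{k^2p}q\Big)=K_\tau(w+\delta).
\]
This proves the lemma.

\begin{thebibliography}{99}

\bibitem{sw} D. Slepian and J. K. Wolf, ``A coding theorem for multiple access channels with correlated sources,'' \emph{Bell Syst. Tech. J.}, vol. 52, no. 7, 1973.

\bibitem{kss} Y.-H. Kim, A. Sutivong and S. Sigurj\'onsson, ``Multiple user writing on dirty paper,'' \emph{Proc. IEEE ISIT}, 2004.

\bibitem{costa83} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 3, 1983.

\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, no. 8, 1975.

\bibitem{mvl} C. Mitrpant, A. J. H. Vinck and Y. Luo, ``An achievable region for the Gaussian wiretap channel with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 5, 2006.

\bibitem{cv} Y. Chen and A. J. H. Vinck, ``Wiretap channel with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 1, 2008.

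\bibitem{elh} M. El-Halabi, T. Liu, C. Georghiades and S. Shamai, ``Secret writing on dirty paper: A deterministic view,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 6, 2012.

\bibitem{gcp} Z. Goldfeld, P. Cuff and H. H. Permuter, ``Wiretap channels with random states non-causally available at the encoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 3, 2020.

\bibitem{sonee} A. Sonee and G. A. Hodtani, ``On the secrecy rate region of multiple-access wiretap channel with noncausal side information,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 10, no. 6, 2015.

\bibitem{ac} R. Ahlswede and N. Cai, ``Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder,'' in \emph{General Theory of Information Transfer and Combinatorics}, Springer, 2006.

\bibitem{sk} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, no. 2, 1966.

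\bibitem{gbp} D. G\"und\"uz, D. R. Brown III and H. V. Poor, ``Secret communication with feedback,'' \emph{Proc. ISITA}, 2008.

\bibitem{dai} B. Dai, C. Li, Y. Liang, Z. Ma and S. Shamai, ``Self-secure capacity-achieving feedback schemes of Gaussian multiple-access wiretap channels with degraded message sets,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 17, 2022. Statement numbers refer to arXiv:2007.14555.

\bibitem{li} C. Li, Y. Liang, H. V. Poor and S. Shamai, ``Secrecy capacity of colored Gaussian noise channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 9, 2019.

\bibitem{bps} G. Bassi, P. Piantanida and S. Shamai, ``The wiretap channel with generalized feedback: Secure communication and key generation,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 4, 2019.

\bibitem{zdg} Y. Zhou, N. Devroye and O. G\"unl\"u, ``Feedback lunch: Learned feedback codes for secure communications,'' arXiv:2510.16620.

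\bibitem{costa85} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 6, 1985.

\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 7, 2016.

\bibitem{rc} O. Rioul and M. H. M. Costa, ``On some almost properties,'' \emph{Proc. Information Theory and Applications Workshop}, 2016.

\bibitem{bwo} Y. Bai, X. Wu and A. \"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 4, 2023.

\bibitem{tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, no. 3, 1996.

\bibitem{villani} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.

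\bibitem{ms} N. Merhav and S. Shamai, ``Information rates subject to state masking,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 6, 2007.

\end{thebibliography}
\end{document}
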